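# AN ELEMENTARY PROOF OF THE IMPLICIT LAGRANGIAN ERROR BOUND FOR THE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Luo, Mangasarian, Ren and Solodov [LMRS92] proved that, for a solvable linear complementarity problem (LCP) and a penalty parameter greater than one, the distance to the solution set is at most a constant times the square root of the implicit Lagrangian, wherever the latter is small enough. We give a short, self-contained proof of this theorem, with no restriction on the matrix. One identity compares the implicit Lagrangian with the natural residual, with sharp constants and without case distinctions. A nearby solution is then obtained by solving one system of linear *equations*. Neither Hoffman's bound, nor Robinson's theorem, nor any other result on linear inequalities is used. The known global bound for solvable problems with a nondegenerate matrix follows in a few more lines.

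**KEY WORDS.** Error bound, linear complementarity problem, implicit Lagrangian, natural residual.

## 1 Introduction

Let $Q$ be an $n\times n$ matrix, let $q\in\Re^n$, and put $F(x)=Qx+q$. The linear complementarity problem (LCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

We write $P$ for its solution set, which is taken to be nonempty in all that follows. Mangasarian and Solodov [MaS93] associated with (1.1) the implicit Lagrangian

$$M(x,\alpha):=2\alpha\langle x,F(x)\rangle+\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2. \tag{1.2}$$

The main theorem of [LMRS92] (Theorem 3.2 there) states that for every $\alpha>1$ there are constants $\kappa,\delta>0$ such that

$$dist(x,P)\le\kappa\,(M(x,\alpha))^{1/2}\qquad\text{for all } x\in\Re^n \text{ with } M(x,\alpha)\le\delta. \tag{1.3}$$

The matrix $Q$ is arbitrary, $P$ may be unbounded, and $x$ need not be feasible. Our purpose is to prove (1.3), in this generality, from elementary linear algebra and the Bolzano–Weierstrass theorem.

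The shortest earlier proof known to us has two steps. First, $M(x,\alpha)$ is compared with the square of the natural residual

$$r(x):=\|\min\{x,F(x)\}\|, \tag{1.4}$$

which vanishes exactly on $P$ (see [LMRS92], [Pen97] and [YTF97]). Second, one quotes the local error bound for $r$ (see [Rob81] and [LuT92]), which rests on Hoffman's theorem [Hof52]. Most of the difficulty lies in the quoted bound. We keep the two steps, shorten the first, and prove the second directly.

The idea for the second step is as follows. Along a sequence on which $r$ tends to zero, we sort the $2n$ numbers $x_i$, $F_i(x)$ into those of order $r(x)$ and those that are much larger. A move of length $O(r(x))$ makes all numbers of the first kind zero. The same move is too short to change the sign of the others.

The proof of (1.3) consists of Lemma 2.1 and Theorems 3.1–3.2, and depends on nothing else. Section 4 relates it to earlier work. Section 5 derives the global bounds of [LMRS92]. Section 6 gives explicit constants and treats the derivative of $M$ with respect to $\alpha$, and Section 7 concludes.

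A word on notation. The norm $\|\cdot\|$ and the distance $dist$ are Euclidean. Minima of vectors and the positive part $(\cdot)_+$ are taken componentwise. A subscript $I$ selects the components of a vector, or the rows of a matrix, indexed by $I$, and $E$ is an identity matrix. We collect the constraint functions of (1.1) in the affine map

$$g(x):=(x,F(x))\in\Re^{2n},$$

and call $\{i,n+i\}$, $1\le i\le n$, the *complementary pairs* of indices. Thus $x\in P$ if and only if $g(x)\ge0$ and $g(x)$ has a zero component in every pair. Theorem numbers cited from [LMRS92] are those of the technical report.

## 2 A Basic Property of $M(x,\alpha)$

The following inequalities are Theorem 4.1 of [LMRS92]. We obtain both from a single identity.

**Lemma 2.1.** For all $\alpha>1$ and $x\in\Re^n$,

$$2(\alpha-1)\,r^2(x)\le M(x,\alpha)\le 2\alpha(\alpha-1)\,r^2(x). \tag{2.1}$$

**Proof.** The contribution $m$ of the $i$-th coordinate to (1.2) is symmetric in $x_i$ and $F_i(x)$. Call these two numbers $a$ and $b$, with $a\le b$, so that the contribution to $r^2(x)$ is $a^2$. Substituting $(b-\alpha a)_+^2=(b-\alpha a)^2-(\alpha a-b)_+^2$ gives

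$$m=(\alpha^2-1)a^2+(a-\alpha b)_+^2-(\alpha a-b)_+^2. \tag{2.2}$$

Since $b\ge a$, both $a-\alpha b$ and $\alpha a-b$ are at most $(\alpha-1)|a|$. Hence $m$ lies between the two numbers $[(\alpha^2-1)\mp(\alpha-1)^2]\,a^2$, which are $2(\alpha-1)a^2$ and $2\alpha(\alpha-1)a^2$. Summing over $i$ gives (2.1). **Q.E.D.**

The two constants are attained at $a=b=1$ and $a=b=-1$, respectively.

## 3 The Local Error Bound

We first prove the bound of Robinson [Rob81] and of Luo and Tseng [LuT92] for the natural residual of the LCP.

**Theorem 3.1.** There exist $\kappa_0,\delta_0>0$ such that $dist(x,P)\le\kappa_0\,r(x)$ for all $x\in\Re^n$ with $r(x)\le\delta_0$.

**Proof.** Otherwise there are points $x^k\notin P$ with

$$0<\epsilon_k:=r(x^k)\to0,\qquad dist(x^k,P)/\epsilon_k\to\infty. \tag{3.1}$$

By (1.4), in each complementary pair the smaller of the two ratios $g_j(x^k)/\epsilon_k$ lies in $[-1,1]$. Pass to a subsequence along which all $2n$ ratios converge in $[-1,+\infty]$, and let $I$ be the set of indices $j$ whose limit is finite. Then $I$ meets every pair.

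Write $g_I(x)=Ax-b$. We have $Ax^k-b=O(\epsilon_k)$, so $Ax^k\to b$. The range of $A$ is a subspace, hence closed, and so it contains $b$. Fix a linear map $B$ from this range to $\Re^n$ with $ABv=v$, and put

$$y^k:=x^k-B(Ax^k-b).$$

Then $g_I(y^k)=0$ and $\|y^k-x^k\|=O(\epsilon_k)$. For $j\notin I$, since $g_j$ is affine,

$$g_j(y^k)/\epsilon_k=g_j(x^k)/\epsilon_k+O(1)\to+\infty.$$

Thus, for large $k$, the vector $g(y^k)$ is nonnegative and has a zero in every pair. That is, $y^k\in P$. Hence $dist(x^k,P)=O(\epsilon_k)$, contrary to (3.1). **Q.E.D.**

The main theorem is now immediate.

**Theorem 3.2.** For every $\alpha>1$, the bound (1.3) holds with $\kappa=\kappa_0/\sqrt{2(\alpha-1)}$ and $\delta=2(\alpha-1)\delta_0^2$.

**Proof.** If $M(x,\alpha)\le\delta$, then Lemma 2.1 gives $r(x)\le\big(M(x,\alpha)/(2(\alpha-1))\big)^{1/2}\le\delta_0$. Apply Theorem 3.1. **Q.E.D.**

## 4 Comparison with Known Proofs

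The direct proof in [LMRS92] differentiates $M$ with respect to $\alpha$ and estimates the derivative on four index sets. It then applies Hoffman's theorem twice and returns to $M$ by the mean value theorem. The same report gives a second proof, adopted in the journal version, which verifies (2.1) in four cases and quotes Theorem 3.1. Later, Peng [Pen97] and Yamashita, Taji and Fukushima [YTF97] studied differences of regularized gap functions, of which $M$ is a multiple of a special case. This leads to a short variational comparison with rescaled natural residuals. Identity (2.2) needs neither the variational representation nor the rescaling.

The larger saving is in Theorem 3.1. The standard argument (see [Rob81] and [FaP03]) divides $\Re^n$ into polyhedra on which $\min\{x,F(x)\}$ is affine, and invokes two theorems on linear inequalities.

1. On a piece that contains a solution, Hoffman's theorem gives the bound. That theorem is usually proved by Farkas' lemma or duality, followed by a reduction to linearly independent constraints.
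2. On a piece that contains no solution, $r$ is bounded away from zero, because a linear image of a polyhedron is closed.

Section 3 needs only the counterparts of these facts for equations: a linear map has a linear right inverse on its range, and a subspace is closed. The inequalities never have to be enforced, owing to the choice of $I$. The next example shows why it would not do to take only the indices that attain the minima in (1.4).

**Example 4.1.** Let $F(x)=(0,\,3x_2-x_1)$ and $x=(\epsilon,\epsilon)$ with $\epsilon>0$. Then $F(x)=(0,2\epsilon)$ and $r(x)=\epsilon$, and the minima are attained by $F_1$ and $x_2$. The nearest point at which these two functions vanish is $(\epsilon,0)$, where $F_2<0$. As $\epsilon\to0$, the rule of Section 3 puts all four indices in $I$ and produces the solution $(0,0)$.

Several ingredients have precedents. Arguing by contradiction along a subsequence with a fixed index set occurs in [LuT92] and in Lemma 3.2 of [LMRS92]. Setting small variables to zero by a projection, while large ones stay positive, is the finite termination device of Ye [Ye92] for interior point methods. Facchinei, Fischer and Kanzow [FFK98] identify active constraints by comparing their values with a function of a residual, using an error bound as input. Grouping variables at large gaps in their sizes, as in Section 6.1 below, is familiar from Vavasis and Ye [VaY96]. Our contribution is the use of this kind of rounding to prove the error bound itself, together with the derivation of (2.1) from (2.2). We have not seen either elsewhere.

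## 5 Global Error Bounds

For completeness we deduce Theorems 5.1–5.3 of [LMRS92] for $M$ and $r$. The matrix $Q$ is *nondegenerate* if none of its principal minors vanishes. It is an *$R_0$-matrix* if $\min\{d,Qd\}=0$ implies $d=0$.

Every nondegenerate matrix is an $R_0$-matrix. Indeed, if $\min\{d,Qd\}=0$ and $d$ has nonempty support $S$, then the principal submatrix indexed by $S$ annihilates $d_S$ and is therefore singular. The extension to $R_0$-matrices in part (b) below is due to Mangasarian and Ren [MaR94], and the arguments in this section are standard.

**Theorem 5.1.** Let $\alpha>1$, and let $\rho(x)$ denote either $r(x)$ or $(M(x,\alpha))^{1/2}$.

(a) There is $\tau>0$ such that $dist(x,P)\le\tau\max\{1,\|x\|\}\,\rho(x)$ for all $x\in\Re^n$.

(b) If $Q$ is an $R_0$-matrix, in particular if $Q$ is nondegenerate, there is $\mu>0$ such that $dist(x,P)\le\mu\,\rho(x)$ for all $x\in\Re^n$.

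**Proof.** By Lemma 2.1 we may take $\rho=r$, and by Theorem 3.1 we may assume $r(x)>\delta_0$. Fix $x^*\in P$. Then

$$dist(x,P)\le\|x\|+\|x^*\|\le(1+\|x^*\|)\max\{1,\|x\|\}\,r(x)/\delta_0,$$

which gives (a).

For (b), let $c$ be the minimum of $\|\min\{d,Qd\}\|$ over the unit sphere. It is positive by compactness. Since $|\min\{s,t+u\}-\min\{s,t\}|\le|u|$ for real $s,t,u$, homogeneity gives $r(x)\ge c\|x\|-\|q\|$. Therefore

$$dist(x,P)\le\frac{r(x)+\|q\|}{c}+\|x^*\|\le\left(\frac1c+\frac{\|q\|/c+\|x^*\|}{\delta_0}\right)r(x).$$

This proves (b). **Q.E.D.**

## 6 Extensions

The results of this section are not needed for (1.3).

### 6.1 Explicit Constants

Proofs based on Hoffman's theorem yield a constant $\kappa_0$ that does not depend on $q$. Our argument does so too, once the subsequence is replaced by the pigeonhole principle.

Write $g(x)=Gx+h$, where $G$ depends only on $Q$. For nonempty $I\subseteq\{1,\dots,2n\}$, let $G_I^\dagger$ be the Moore–Penrose inverse of $G_I$. With $\|\cdot\|_\infty$ denoting the maximum norm and its induced matrix norm, put

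$$K:=1+\max_I\|GG_I^\dagger\|_\infty,\qquad e^I:=(E-G_IG_I^\dagger)h_I.$$

Then $K>1$, and $K$ depends only on $Q$. Let $\eta$ be the least nonzero value of $\|e^I\|_\infty$, with $\eta=\infty$ if every $e^I$ is zero.

**Theorem 6.1.** If $K^{n+1}r(x)<\eta$, then $dist(x,P)\le\sqrt n\,K^{n+1}r(x)$.

**Proof.** We may assume $\epsilon:=r(x)>0$. All the numbers $g_j(x)$ are at least $-\epsilon$, and at most one in each pair exceeds $\epsilon$. So one of the $n+1$ disjoint intervals $(t,Kt]$, $t=\epsilon,K\epsilon,\dots,K^n\epsilon$, contains none of them. For this $t$, let

$$I:=\{j\mid g_j(x)\le t\},\qquad y:=x-G_I^\dagger g_I(x).$$

Then $I$ meets every pair, $\|g_I(x)\|_\infty\le t$, and

$$\|y-x\|_\infty\le\|g(y)-g(x)\|_\infty\le(K-1)t.$$

For $j\notin I$ we have $g_j(x)>Kt$, so $g_j(y)>0$. Since $G_IG_I^\dagger G_I=G_I$, we also have $g_I(y)=e^I$. This vector has maximum norm at most $Kt<\eta$, so it is zero. Hence $y\in P$, and $\|y-x\|\le\sqrt n\,Kt\le\sqrt n\,K^{n+1}\epsilon$. **Q.E.D.**

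### 6.2 Error Bounds Using the Derivative of $M$

Error bounds in terms of $M'(x,\alpha):=\partial M(x,\alpha)/\partial\alpha$ are also given in [LMRS92]. They follow from (2.2) as well.

**Theorem 6.2.** For all $\alpha>1$ and $x\in\Re^n$,

$$2r^2(x)\le M'(x,\alpha)\le(4\alpha-2)\,r^2(x).$$

Consequently (1.3) and Theorem 5.1 remain true, with other constants, when $M$ is replaced by $M'$.

**Proof.** Differentiating (2.2) gives

$$m'=2\alpha a^2-2b(a-\alpha b)_+-2a(\alpha a-b)_+ .$$

Each positive part is at most $(\alpha-1)|a|$. The first can be nonzero only if $a\le b<0$, in which case $|b|\le|a|$. The second can be nonzero only if $a>0$. Hence $|m'-2\alpha a^2|\le2(\alpha-1)a^2$, and summing over the coordinates gives the inequalities. The last assertion follows from Theorems 3.1 and 5.1 for $r$. **Q.E.D.**

The constant $4\alpha-2$ is attained at $a=b=-1$. It should replace the upper constant $2\alpha$ stated without proof in Theorem 6.3 of the report [LMRS92]. The error bounds drawn there are not affected.

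## 7 Concluding Remarks

The local error bound (1.3) follows from one scalar identity and one linear correction step. The correction works because every constraint that is not forced to zero has a slack much larger than the length of the step. The constant in Theorem 6.1 is crude, and we make no claim that it competes with estimates obtained from sharp Hoffman constants.
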